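\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Wafi's Stability Theorem for Distributed\\
Adaptive Identification without Input Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of
Wafi (arXiv:2611.21483) on continuous-time distributed adaptive
identification. The theorem concerns a bounded source with a Lipschitz
nonlinearity and a balanced network whose nodes are all reachable from
the source. Under a Lyapunov small-gain condition, it gives a
dissipation inequality. If the source input is constant and there is no
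disturbance, it also gives bounded parameter estimates, vanishing state
errors, and vanishing update rates. The original convergence proof uses
square integrability, uniform continuity, and Barbalat's lemma. We
replace these by one differentiation. If $V$ is the composite Lyapunov
function and $W$ is its state-error part, then both $V$ and
$\kappa W^2+2MV$ are nonincreasing for suitable positive constants
$\kappa$ and $M$, and this forces $W$ to converge. No hypothesis is
added, and the constants of the theorem are preserved. Global existence
of solutions and the accompanying input-to-state estimate follow from
the same calculation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sensor network often has to follow a process that only some of its
nodes can observe. Consensus protocols spread the available information
through the communication graph \cite{OlfatiSaber}, and adaptive
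observers compensate for unknown model parameters \cite{Cho}. Wafi and
Siami \cite{WafiSiami} combined the two for a discrete-time nonlinear
source whose input is hidden from every node. Wafi \cite{Wafi} then
treated continuous time. Theorem~1 of \cite{Wafi} is the subject of this
paper, and the proof given there is the only earlier one known to us.

That proof follows the Lyapunov design method associated with Parks
\cite{Parks}. A parameter-error energy is added to a state-error energy
$W$, and the update laws cancel the indefinite term in the derivative of
the sum $V$. Without perturbations, this gives $\dot V\le-\kappa W$ for
some $\kappa>0$. The inequality does not by itself imply $W\to0$,
because it allows ever narrower spikes of $W$. In \cite{Wafi} they are
excluded by showing that the error is square integrable, bounding its
derivative, deducing uniform continuity, and invoking Barbalat's lemma.

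Several alternatives to this last step are known. The invariance
principle \cite{Khalil} applies to bounded orbits of autonomous systems
and rests on the theory of limit sets. Tao \cite{Tao} proved directly
that a square-integrable function with bounded derivative tends to zero,
by differentiating a power of the function. The same device appears in
Farkas and Wegner \cite[Lemma~6]{FarkasWegner}, who also give
quantitative forms of Barbalat's lemma. Karafyllis and Chaillet
\cite[Proposition~2 and Lemma~3]{KarafyllisChaillet} showed that an upper
bound on $\dot W$ is enough, by extending Barbalat's lemma to
quasi-uniformly continuous functions.

Our argument combines Tao's device with the one-sided condition of
Karafyllis and Chaillet, without using either result. The calculation
that gives $\dot V\le-\kappa W$ also gives $\dot W\le M$ for a constant
$M>0$. Therefore
\begin{equation*}
  \frac{\mathrm d}{\mathrm dt}\bigl(\kappa W^2+2MV\bigr)
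  \le 2\kappa MW-2\kappa MW=0 .
\end{equation*}
Thus $W^2$ is a difference of two convergent monotone functions, and its
limit can only be zero. The scalar implication is a special case of
\cite{KarafyllisChaillet}. The model, the adaptive laws, and the function
$V$ are those of \cite{Wafi}.

The contributions are the following.
\begin{enumerate}[leftmargin=*]
\item All three parts of \cite[Theorem~1]{Wafi} are proved under its
network, Lipschitz, bounded-source, and small-gain hypotheses. The
convergence step needs no integral, no bound on the derivative of the
error vector, no uniform continuity, and no cited convergence lemma.

\item The network error equation is obtained from one subtraction and
one commutation. We also prove that the coupling matrix is invertible and
that solutions exist for all time. Both facts are used without proof in
\cite{Wafi}.

\item Under the same hypotheses, the input-to-state stability (ISS)
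estimate of \cite[Corollary~2]{Wafi}, whose inputs are the predictor
mismatch and the disturbance, is recovered with input gains smaller by a
factor of $\sqrt2$.
\end{enumerate}

Sections~\ref{sec:network} and~\ref{sec:problem} describe the network and
the observers. Section~\ref{sec:id} obtains the error equation and states
the results. Section~\ref{sec:compare} compares the two proofs, and
Section~\ref{sec:conclusion} closes the paper. The proofs of the theorem
and its corollary are in Appendix~\ref{app:proofs}.

\medskip\noindent
\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
$\|\cdot\|_F$ for the Frobenius norm, and $\otimes$ for the Kronecker
product. The column that stacks node signals $\beta_1,\dots,\beta_m$ is
$\bar\beta$. For a source signal $\beta_0$, the column of $m$ copies is
$\bar\beta_0$. Finally,
$\|v\|_{[0,t],\infty}\coloneqq\sup_{0\le\tau\le t}\|v(\tau)\|$.

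\section{Communication Network}\label{sec:network}

Node $0$ is the source and nodes $1,\dots,m$ are the sensors. Sensor $i$
gives weight $w_{ij}\ge0$ to node $j$, and receives information from $j$
exactly when $w_{ij}>0$. Throughout, every sensor is \emph{reachable}
from the source along such links, and the weights are \emph{balanced}:
\begin{equation}\label{eq:balance}
  \sum_{j=0}^m w_{ij}=1,\qquad i=1,\dots,m.
\end{equation}
The associated matrices are
\begin{equation*}
  \mathbb A_m\coloneqq[w_{ij}]_{i,j=1}^m,\qquad
  \mathbb L\coloneqq I_m-\mathbb A_m,\qquad
  \Omega\coloneqq\mathbb L\otimes I_n .
\end{equation*}

\begin{remark}[Invertibility]\label{rem:inv}
The usual maximum principle shows that $\mathbb L$, and hence $\Omega$,
is invertible. Let $\mathbb Lv=0$ and put $v_0=0$, so that
$v_i=\sum_{j=0}^m w_{ij}v_j$ for $i\ge1$. If $\max_k|v_k|$ is attained at
a sensor $i$, then by \eqref{eq:balance} it is attained at every $j$ with
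$w_{ij}>0$. Following a path back to the source gives
$\max_k|v_k|=|v_0|=0$.
\end{remark}

\section{Problem Formulation}\label{sec:problem}

The source state $x_0\in\mathbb R^n$ obeys
\begin{equation}\label{eq:source}
  \dot x_0=A_0x_0+C_0g(x_0)+B_0u_0+\delta_0 .
\end{equation}
The sensors know $B_0\in\mathbb R^{n\times p}$ and
$g:\mathbb R^n\to\mathbb R^q$. They do not know the constant matrices
$A_0$ and $C_0$, the input $u_0$, or the disturbance $\delta_0$.

\begin{assumption}\label{as:lip}
The map $g$ is globally Lipschitz with constant $L_g$.
\end{assumption}

\begin{assumption}\label{as:bdd}
The input $u_0$ is of class $C^1$, the disturbance $\delta_0$ is
measurable, and $x_0$, $u_0$, $\dot u_0$, $\delta_0$ are bounded on
$[0,\infty)$.
\end{assumption}

If $\delta_0$ is discontinuous, solutions are locally absolutely
continuous and differential relations hold almost everywhere.

Sensor $i$ chooses a matrix $H_i\in\mathbb R^{n\times n}$ and runs the
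observer
\begin{equation}\label{eq:observer}
  \dot x_i=H_i(x_i-z_i)+\hat A_iz_i+\hat C_ig(z_i)+B_0u_i,
  \qquad z_i\coloneqq\sum_{j=0}^m w_{ij}x_j .
\end{equation}
Its estimation error is $e_i\coloneqq x_i-z_i$, and its tracking error is
$\epsilon_i\coloneqq x_i-x_0$. Fix a symmetric matrix $P\succ0$ of order
$mn$, and let $\zeta_1,\dots,\zeta_m\in\mathbb R^n$ be the blocks of
$\zeta\coloneqq\Omega^\top P\bar e$. With positive gains
$\gamma_{A_i},\gamma_{C_i},\gamma_{u_i}$, the adaptive laws are
\begin{equation}\label{eq:laws}
  \dot{\hat A}_i=-\gamma_{A_i}\zeta_iz_i^\top,\qquad
  \dot{\hat C}_i=-\gamma_{C_i}\zeta_ig(z_i)^\top,\qquad
  \dot u_i=-\gamma_{u_i}B_0^\top\zeta_i .
\end{equation}

\begin{remark}[Relation to the original setting]
In \cite{Wafi}, the links between sensors are bidirected and
$P=P_m\otimes P_n$ with $P_m$ diagonal, so that each sensor can compute
$\zeta_i$ from its neighbors' errors. There $A_0$ and the $H_i$ are also
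Hurwitz, $A_0$ lies in a known ball, and $g$ is smooth. The proof below
allows these properties but does not use them.
\end{remark}

\noindent\textbf{Main objective}:
Bound the derivative of a composite Lyapunov function along
\eqref{eq:source}--\eqref{eq:laws}, and show that the errors $e_i$,
$\epsilon_i$ and the update rates vanish in the \emph{nominal case}
$\delta_0\equiv0$, $\dot u_0\equiv0$.

\section{Distributed Adaptive Identification}\label{sec:id}

We first derive the error equation, then recall the hypothesis on the
coupling operator, and finally state the results.

\subsection{Network Error Dynamics}

By \eqref{eq:balance}, $z_i-x_0=\sum_{j=1}^m w_{ij}\epsilon_j$. Since
$e_i=\epsilon_i-(z_i-x_0)$, this gives
\begin{equation}\label{eq:relations}
  \bar e=\Omega\bar\epsilon,\qquad
  \bar z-\bar x_0=(\mathbb A_m\otimes I_n)\bar\epsilon
  =(\mathbb A_m\mathbb L^{-1}\otimes I_n)\bar e .
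\end{equation}
Put $\Phi_i\coloneqq\hat A_i-A_0$, $\Psi_i\coloneqq\hat C_i-C_0$, and
$r_i\coloneqq u_i-u_0$. Let $\Phi$, $\Psi$, and $\mathbf H$ be the
block-diagonal matrices with blocks $\Phi_i$, $\Psi_i$, and $H_i$. The
predictor mismatch and the nonlinear mismatch are
\begin{equation*}
  \eta_i\coloneqq\Phi_iz_i+\Psi_ig(z_i)+B_0r_i,\qquad
  d_i\coloneqq C_0\bigl(g(z_i)-g(x_0)\bigr).
\end{equation*}
Subtracting \eqref{eq:source} from \eqref{eq:observer} gives
$\dot\epsilon_i=H_ie_i+A_0(z_i-x_0)+d_i+\eta_i-\delta_0$. The terms
$A_0(z_i-x_0)$ stack to $(\mathbb A_m\otimes A_0)\bar\epsilon$, and
$\mathbb A_m\otimes A_0$ commutes with
$\Omega=I_{mn}-\mathbb A_m\otimes I_n$. Multiplication by $\Omega$
therefore yields
\begin{equation}\label{eq:error}
  \dot{\bar e}=\mathcal H\bar e+\Omega(\bar d+\bar\eta-\bar\delta_0),
  \qquad
  \mathcal H\coloneqq\Omega\mathbf H+\mathbb A_m\otimes A_0 .
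\end{equation}
By Assumption~\ref{as:lip} and \eqref{eq:relations},
\begin{equation}\label{eq:d}
  \|\bar d\|\le\ell\|\bar e\|,\qquad
  \ell\coloneqq\|C_0\|\,L_g\,\|\mathbb A_m\mathbb L^{-1}\otimes I_n\| .
\end{equation}

\subsection{Condition on the Coupling Operator $\mathcal H$}

Let $Q\coloneqq-(\mathcal H^\top P+P\mathcal H)$ and
$c\coloneqq\|\Omega^\top P\|$, so that $\|\zeta\|\le c\|\bar e\|$. The
small-gain hypothesis of \cite[Theorem~1]{Wafi} is
\begin{equation}\label{eq:gain}
  \alpha_0\coloneqq\lambda_{\min}(Q)-2c\ell>0 .
\end{equation}
It implies the Lyapunov inequality $Q\succ0$ that is also assumed there.
We write
\begin{equation*}
  \kappa\coloneqq\alpha_0/\lambda_{\max}(P),\qquad
  \underline\gamma_u\coloneqq\min_i\gamma_{u_i}.
\end{equation*}

\subsection{Stability of the Adaptive Closed Loop}

The composite Lyapunov function of \cite{Wafi} is $V\coloneqq W+S$, where
\begin{equation*}
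  W\coloneqq\bar e^\top P\bar e,\qquad
  S\coloneqq\sum_{i=1}^m\left(
  \frac{\|\Phi_i\|_F^2}{\gamma_{A_i}}
  +\frac{\|\Psi_i\|_F^2}{\gamma_{C_i}}
  +\frac{\|r_i\|^2}{\gamma_{u_i}}\right).
\end{equation*}
The next statement is \cite[Theorem~1]{Wafi}, with its constants written
out and global existence added.

\begin{theorem}\label{thm:main}
Let the network be balanced, with every sensor reachable from the source.
Let Assumptions~\ref{as:lip} and~\ref{as:bdd} and
condition~\eqref{eq:gain} hold. Then, from every initial condition, the
solution of \eqref{eq:observer}--\eqref{eq:laws} exists on $[0,\infty)$
and has the following properties.
\begin{enumerate}[leftmargin=*]
\item[i.] For all $\alpha\in(0,\alpha_0)$ and $\varepsilon_r>0$,
\begin{equation}\label{eq:main}
  \dot V\le-\alpha\|\bar e\|^2
  +\frac{c^2}{\alpha_0-\alpha}\|\bar\delta_0\|^2
  +\frac{\varepsilon_r}{\underline\gamma_u}\|\bar r\|^2
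  +\frac{1}{\varepsilon_r\underline\gamma_u}\|\dot{\bar u}_0\|^2 .
\end{equation}
\item[ii.] If $\delta_0\equiv0$ and $\dot u_0\equiv0$, then $\bar e$,
$\Phi$, $\Psi$, $\bar r$ are bounded, and $\bar e(t)\to0$ and
$\bar\epsilon(t)\to0$ as $t\to\infty$.
\item[iii.] In the same case, $\|\dot\Phi(t)\|_F$, $\|\dot\Psi(t)\|_F$,
and $\|\dot{\bar r}(t)\|$ tend to zero.
\end{enumerate}
\end{theorem}

\begin{corollary}[ISS estimate]\label{cor:iss}
Under the hypotheses of Theorem~\ref{thm:main}, put
$\chi\coloneqq(\lambda_{\max}(P)/\lambda_{\min}(P))^{1/2}$ and
$\vartheta\coloneqq2c\chi/\alpha_0$. Then, for all $t\ge0$,
\begin{equation}\label{eq:iss}
  \|\bar e(t)\|\le\chi\,\mathrm e^{-\kappa t/4}\|\bar e(0)\|
  +\vartheta\bigl(\|\bar\eta\|_{[0,t],\infty}
  +\|\bar\delta_0\|_{[0,t],\infty}\bigr).
\end{equation}
If $\|\bar\eta\|\le\eta^\ast$ and $\|\bar\delta_0\|\le\delta^\ast$ on
$[0,\infty)$, then
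$\limsup_{t\to\infty}\|\bar e(t)\|\le\vartheta(\eta^\ast+\delta^\ast)$.
Both bounds hold for $\|\bar\epsilon(t)\|$ once their right-hand sides
are multiplied by $\|\mathbb L^{-1}\|$.
\end{corollary}

The transient term in \eqref{eq:iss} is the one obtained in
\cite[Corollary~2]{Wafi}, whose proof gives the input gain
$\sqrt2\,\vartheta$. As in that paper, nothing is claimed about
convergence of $\hat A_i$ and $\hat C_i$ to the true matrices.

\section{Comparison of the Proofs}\label{sec:compare}

Item~(i) is a statement about $\dot V$. Both proofs establish it by the
same classical cancellation, and both then read off boundedness in the
nominal case. They differ in how they pass from boundedness to
convergence, as Table~\ref{tab:compare} records.

\begin{table}[h]
\centering
\caption{Steps from $\dot V\le-\kappa W$ to $\bar e\to0$.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{Wafi} & Appendix~\ref{app:proofs}\\
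\midrule
Boundedness of $\bar\eta$ & used & used\\
Square integrability of $\bar e$ & used & not used\\
Boundedness of $\dot{\bar e}$ & used & only $\dot W\le M$, from item (i)'s calculation\\
Uniform continuity of $\bar e$ & used & not used\\
Existence of the limit & Barbalat's lemma, cited & $\kappa W^2+2MV$ is nonincreasing\\
\bottomrule
\end{tabular}
\end{table}

The second monotone function also shows directly why the error cannot
keep spiking. If $W$ rises from $a$ to $b>a$ during a time interval, then
$V$ falls by at least $\kappa(b^2-a^2)/(2M)$ during that interval. A
nominal solution therefore has at most $2MV(0)/(\kappa(b^2-a^2))$
disjoint intervals of this kind.

\section{Conclusion and Future Work}\label{sec:conclusion}

The stability theorem of \cite{Wafi} and its ISS corollary follow, under
their original hypotheses, from one inequality for $\dot W$ and one
identity for $\dot S$. Their sum gives the dissipation bound. In the
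nominal case, differentiating $\kappa W^2+2MV$ then gives convergence.

The ISS estimate treats the predictor mismatch as an input, although this
signal is generated inside the adaptive loop. Neither \cite{Wafi} nor the
present paper bounds it uniformly in time under persistent perturbations.
Finding conditions that ensure such a bound is left for future work.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph*{Proof of Theorem~\ref{thm:main}:}
The right-hand sides of \eqref{eq:observer}--\eqref{eq:laws} are locally
Lipschitz in the state, so there is a unique maximal solution. We work on
its interval of existence.

\emph{Item (i).} By \eqref{eq:error}, \eqref{eq:d}, and
$\|\zeta\|\le c\|\bar e\|$,
\begin{equation}\label{eq:W}
  \dot W=-\bar e^\top Q\bar e+2\zeta^\top(\bar d+\bar\eta-\bar\delta_0)
  \le-\alpha_0\|\bar e\|^2+2\zeta^\top(\bar\eta-\bar\delta_0).
\end{equation}
By \eqref{eq:laws} and the identity $\tr(X^\top ab^\top)=a^\top Xb$,
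\begin{equation*}
  \dot S=-2\sum_{i=1}^m\zeta_i^\top
  \underbrace{\bigl(\Phi_iz_i+\Psi_ig(z_i)+B_0r_i\bigr)}_{\eta_i}
  -2\sum_{i=1}^m\frac{r_i^\top\dot u_0}{\gamma_{u_i}} .
\end{equation*}
Adding the two cancels $\bar\eta$, and the Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:V}
  \dot V\le-\alpha_0\|\bar e\|^2+2c\|\bar e\|\|\bar\delta_0\|
  +\frac{2}{\underline\gamma_u}\|\bar r\|\|\dot{\bar u}_0\| .
\end{equation}
Apply $2ab\le sa^2+b^2/s$ to the two products, with $s=\alpha_0-\alpha$
and $s=\varepsilon_r$ respectively. This is \eqref{eq:main}.

\emph{Global existence.} Since $\|\bar r\|^2\le V\max_i\gamma_{u_i}$,
inequality \eqref{eq:main} and Assumption~\ref{as:bdd} give
$\dot V\le K(1+V)$ for a constant $K$. Hence $V$ is bounded on bounded
time intervals. So is the state, because $V$ is a positive definite
quadratic form in $(\bar e,\Phi,\Psi,\bar r)$ and
$\bar x=\bar x_0+\Omega^{-1}\bar e$. The solution therefore exists on
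$[0,\infty)$.

\emph{Item (ii).} In the nominal case, \eqref{eq:V} gives
$\dot V\le-\kappa W$. Thus $V\le V(0)$, and $\bar e,\Phi,\Psi,\bar r$ are
bounded. By \eqref{eq:relations}, the signals $z_i$, $g(z_i)$, $\zeta$,
and $\bar\eta$ are continuous functions of the bounded variables
$(x_0,\bar e,\Phi,\Psi,\bar r)$, so they are bounded too. Then
\eqref{eq:W} gives $\dot W\le M$ for a constant $M>0$, which may depend on
the solution. For $U\coloneqq\kappa W^2+2MV$ we obtain
\begin{equation*}
  \dot U=2\kappa W\dot W+2M\dot V\le2\kappa MW-2\kappa MW=0 .
\end{equation*}
Both $U$ and $V$ are nonnegative and nonincreasing, so both converge.
Hence $W=\sqrt{(U-2MV)/\kappa}$ converges. Its limit is zero, since
otherwise $\dot V\le-\kappa W$ would eventually make $V$ negative.
Therefore $\bar e\to0$ and $\bar\epsilon=\Omega^{-1}\bar e\to0$.

\emph{Item (iii).} As $A_0$, $C_0$, and $u_0$ are constant,
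$\dot\Phi_i$, $\dot\Psi_i$, and $\dot r_i$ equal the right-hand sides in
\eqref{eq:laws}. Each is the product of a bounded factor and $\zeta_i$,
and $\zeta=\Omega^\top P\bar e\to0$.
\hfill$\square$

\paragraph*{Proof of Corollary~\ref{cor:iss}:}
Applying $2ab\le sa^2+b^2/s$ with $s=\alpha_0/2$ in \eqref{eq:W} gives
\begin{equation*}
  \dot W\le-\frac{\kappa}{2}W
  +\frac{2c^2}{\alpha_0}\|\bar\eta-\bar\delta_0\|^2 .
\end{equation*}
Multiply by $\mathrm e^{\kappa t/2}$ and integrate to get
\begin{equation*}
  \lambda_{\min}(P)\|\bar e(t)\|^2\le W(t)\le
  \lambda_{\max}(P)\left(\mathrm e^{-\kappa t/2}\|\bar e(0)\|^2
  +\frac{4c^2}{\alpha_0^2}
  \|\bar\eta-\bar\delta_0\|_{[0,t],\infty}^2\right).
\end{equation*}
Taking square roots and using the triangle inequality proves
\eqref{eq:iss}. The remaining claims follow by letting $t\to\infty$ and
from $\|\bar\epsilon\|\le\|\mathbb L^{-1}\|\|\bar e\|$.
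\hfill$\square$

\end{document}
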